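\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mc}{\mathcal}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A minimum principle for the closed-form\\ node selection objective of a noisy DeGroot model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whom to poll in order to estimate the average opinion of a network is a subset selection problem. For a noisy DeGroot model with stubborn agents, Raineri, Como, and Fagnani give a closed form $G$ for the estimation error and show that its reduction $F=G(\emptyset)-G$ is submodular. We give a short self-contained proof, assuming only that the stubborn agents are globally reachable and the noise variances are positive. It applies one elementary minimum principle three times, and it never expands, updates, or differentiates a matrix inverse. The same proof covers the actual error of the best affine estimator (the best of all estimators, for Gaussian noise) whenever the equilibrium precision matrix has nonpositive off-diagonal entries. A four-node example shows that the actual error can differ from the closed form, and that this last condition cannot simply be dropped.
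\end{abstract}

\section{Introduction}

A poll reaches only a few members of a society, and its accuracy depends on who they are. When opinions are formed by social interaction, neighbors carry overlapping information, so the respondents have to be chosen jointly. If the value of a sample is a nondecreasing submodular set function, then choosing them greedily loses at most a constant factor \cite{NWF}.

Raineri, Como, and Fagnani \cite{RCF} study this problem for the DeGroot model \cite{DeGroot} with stubborn agents and noise. They express the estimation error as the sum $G$ of the entries of an inverse principal submatrix. Their main result, \cite[Theorem~1]{RCF}, is that $G$ is supermodular and its reduction $F$ is submodular. The proof normalizes the matrix, bounds the spectral radii of its submatrices by Perron--Frobenius theory, expands their inverses over walks, and splits the marginal gain into three sums.

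Inequalities of this kind have been proved in several ways. Friedland and Gaubert \cite{FG} use a walk expansion for the inverse trace of an $M$-matrix. The shortest version of that argument known to us is Colbrook's \cite[Theorem~3.1]{Colbrook}, which adapts to $G$ on replacing closed walks with arbitrary ones. Atamt\"urk and G\'omez \cite{AG} prove supermodularity of each entry of the inverse for symmetric nonsingular $M$-matrices. Ma, Garnett, and Schneider \cite{MGS} treat the very objective $G$, for grounded or regularized Laplacians, by a Neumann series and block inversion. Related results are obtained from commute times of random walks \cite{CBP}, and by differentiating a matrix inverse and passing to a limit \cite{JST}.

These proofs first represent the inverse, or its increment, and then read off signs. We skip the representation and obtain the signs from the linear equations themselves. The idea comes from classical potential theory, where the maximum principle gives the strong subadditivity of equilibrium potentials and capacities, as in Choquet \cite{Choquet}. We claim neither this idea nor the matrix inequality as new. Our contribution is the resulting short proof.

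We also make the scope of the theorem precise. In \cite{RCF}, $F$ and $G$ are specified both by formulas and by a statistical meaning, and the two are taken to agree. Whenever they do, Theorem~\ref{th:main} below is exactly \cite[Theorem~1]{RCF}. They do not always agree, however. We prove the theorem for the closed form $G$ and for $F=G(\emptyset)-G$, for all parameters of the model. We prove it for the actual error of affine estimation under the sign condition on the precision matrix that the proof in \cite{RCF} relies on. Without any condition, the statistical version is false, even for Gaussian noise (Example~\ref{ex:true}).

\textbf{Notation.} A prime denotes transposition, $\one$ is a vector of ones, and $I$ is an identity matrix. Inequalities between vectors or matrices are entrywise, as is the positive part $v^+=\max\{v,0\}$. Sets used as subscripts select entries, rows, or columns, and $-\mc K$ is the complement of $\mc K$. Empty sums are zero.

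\section{Model and Problem Formulation}\label{sec:model}

We recall the setting of \cite{RCF}. The agents are the nodes of a finite undirected graph with weight matrix $W=W'\ge0$. They are divided into a nonempty set $\mc S$ of stubborn agents and a set $\mc R$ of $n$ regular ones. The set $\mc S$ is globally reachable: a path leads to it from every node. For $i$ in $\mc R$, put $w_i=\sum_jW_{ij}$ and $P_{ij}=W_{ij}/w_i$, and let $A=P_{\mc R\mc R}$ and $B=P_{\mc R\mc S}$. The regular opinions follow
\[
X(t+1)=AX(t)+Bu+V(t+1)\,.
\]
Here $u$ holds the fixed stubborn opinions. The vectors $V(t)$ are i.i.d., with independent centered entries of finite variances $\sigma_i^2>0$. Let $\Sigma$ be their diagonal covariance matrix.

The entry $(A^n\one)_i$ is the probability that the random walk with transitions $P$, started at $i$, remains in $\mc R$ for $n$ steps. By reachability it is less than $1$ for every $i$, so that
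\begin{equation}\label{eq:stable}
A\ge0\,,\qquad A^t\to0\quad\text{as }t\to\infty\,.
\end{equation}

Let $X$ be the limit in distribution of $X(t)$. One observes $X_{\mc K}$ for a set $\mc K\subseteq\mc R$ and estimates $Y=\one'X/n$. Up to the factor $n^2$, the error and its reduction are given in \cite{RCF} as
\begin{align}
G(\mc K)&=\one'(H_{-\mc K-\mc K})^{-1}\one\,,\label{eq:G}\\
F(\mc K)&=G(\emptyset)-G(\mc K)\,,\label{eq:F}
\end{align}
where $G(\emptyset)$ stands for the variance of $nY$ and
\begin{equation}\label{eq:H}
H=(I-A^2)\Sigma^{-1}\,.
\end{equation}
The problem is to maximize $F$ over sets of a given size $s$. We use a separate symbol for the actual error of affine estimation,
\[
E(\mc K)=n^2\min_{g\text{ affine}}\Ex\big[(Y-g(X_{\mc K}))^2\big]\,.
\]

\section{Preliminary Results}

The two standard facts in this section link the closed forms to estimation. They are proved in the Appendix, and the proof of Theorem~\ref{th:main} uses neither.

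\begin{proposition}\label{prop:cov}
The covariance matrix $\Gamma$ of $X$ is positive definite and is the only solution of $\Gamma=A\Gamma A'+\Sigma$. If $w_i\sigma_i^2$ is constant on $\mc R$, then $\Gamma^{-1}=\Sigma^{-1}(I-A^2)$. If the noise is Gaussian, then so is $X$, and $E(\mc K)/n^2$ is the least mean squared error among all estimators.
\end{proposition}

\begin{proposition}\label{prop:forms}
Let $H$ be any matrix whose principal submatrices are invertible, let $C=H^{-1}$, and define $G$ and $F$ by \eqref{eq:G}--\eqref{eq:F}. Then
\begin{enumerate}
\item[(i)] $F(\mc K)=(C'\one)_{\mc K}'(C_{\mc K\mc K})^{-1}(C\one)_{\mc K}$;
\item[(ii)] if $C=\Gamma$, then $G=E$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:scope}
It is asserted in \cite[Proposition~1]{RCF} that $\Gamma$ equals $C=\Sigma(I-A^2)^{-1}$, the inverse of \eqref{eq:H}. Accordingly $C$ is treated there as symmetric, and (i) is printed with $C$ in place of $C'$. In general this $C$ is not symmetric, and then it is not a covariance matrix. Example~\ref{ex:transpose} shows that the transpose is needed in that case.
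\end{remark}

\section{Main Results}

\begin{definition}
A function $f:2^{\mc R}\to\R$ is \emph{supermodular} if
\[
f(\mc A)-f(\mc A\cup\{k\})\ge f(\mc B)-f(\mc B\cup\{k\})
\]
whenever $\mc A\subseteq\mc B\subseteq\mc R$ and $k\in\mc R\setminus\mc B$. It is \emph{submodular} if $-f$ is supermodular.
\end{definition}

By \eqref{eq:stable}, with $Q=A^2$ and $D=\Sigma$, the matrix \eqref{eq:H} has the form
\begin{equation}\label{eq:form}
H=(I-Q)D^{-1}\,,\qquad Q\ge0\,,\qquad Q^t\to0\,,
\end{equation}
where $D$ is diagonal with positive diagonal entries. We use nothing else about it.

\begin{lemma}[Minimum principle]\label{lem:min}
Let $H$ have the form \eqref{eq:form}. If at every node $i$ either $z_i\ge0$ or $(Hz)_i\ge0$, then $z\ge0$.
\end{lemma}

\begin{proof}
Put $v=-D^{-1}z$. At every node, $v_i\le0$ or $v_i\le(Qv)_i$. As $Q\ge0$, this gives $v^+\le Qv^+$. Iterating, $v^+\le Q^tv^+\to0$, so $v\le0$.
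\end{proof}

\begin{theorem}\label{th:main}
Consider the noisy DeGroot model with a nonempty globally reachable set of stubborn agents and positive noise variances. Let $H$ be given by \eqref{eq:H}, or more generally by \eqref{eq:form}. Then the functions \eqref{eq:G}--\eqref{eq:F} are well defined, and
\begin{enumerate}
\item[(i)] $F$ is submodular and nondecreasing;
\item[(ii)] $G$ is supermodular and nonincreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\mc K\subseteq\mc R$, consider the square linear system
\begin{equation}\label{eq:system}
x_i=0\quad(i\in\mc K)\,,\qquad (Hx)_i=1\quad(i\notin\mc K)\,.
\end{equation}
If $z$ solves its homogeneous version, Lemma~\ref{lem:min} applied to $\pm z$ gives $z=0$. So $H_{-\mc K-\mc K}$ is invertible, \eqref{eq:system} has a unique solution $x^{\mc K}$, and $G(\mc K)=\one'x^{\mc K}$. Now apply the lemma three times, for arbitrary $\mc A\subseteq\mc B$ and $k\notin\mc B$.
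\begin{enumerate}
\item The vector $z=x^{\mc A}$ is zero on $\mc A$, and $(Hz)_i=1$ elsewhere. Hence $x^{\mc A}\ge0$.
\item The vector $z=x^{\mc A}-x^{\mc B}$ equals $x^{\mc A}\ge0$ on $\mc B$, and $(Hz)_i=0$ elsewhere. Hence $x^{\mc A}\ge x^{\mc B}$.
\item The vector
\[
z=\big(x^{\mc A}-x^{\mc A\cup\{k\}}\big)-\big(x^{\mc B}-x^{\mc B\cup\{k\}}\big)
\]
equals $x^{\mc A}-x^{\mc A\cup\{k\}}\ge0$ on $\mc B$, equals $x^{\mc A}-x^{\mc B}\ge0$ at $k$, and $(Hz)_i=0$ elsewhere. Hence $z\ge0$.
\end{enumerate}
Summing the entries in the last two steps gives (ii), and (i) follows by \eqref{eq:F}.
\end{proof}

The whole argument consists of \eqref{eq:stable}, Lemma~\ref{lem:min}, and the lines above. It needs no spectral bound on submatrices, no series, no enumeration of walks, and no formula for the marginal gain. It does not use symmetry either, so it applies unchanged to directed graphs.

\begin{corollary}\label{cor:stat}
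Suppose that $\Gamma^{-1}$ has nonpositive off-diagonal entries. Then $E$ is supermodular and nonincreasing, and the variance reduction $E(\emptyset)-E$ is submodular. The hypothesis holds if $\Gamma=\Sigma(I-A^2)^{-1}$, and also if $w_i\sigma_i^2$ is constant on $\mc R$.
\end{corollary}

\begin{proof}
Take $H=\Gamma^{-1}$. For small $\varepsilon>0$, the symmetric matrix $Q=I-\varepsilon H$ is nonnegative with eigenvalues in $(0,1)$, so \eqref{eq:form} holds with $D=\varepsilon I$. Apply Theorem~\ref{th:main} and Proposition~\ref{prop:forms}(ii). In the two cases listed, $\Gamma^{-1}$ is $(I-A^2)\Sigma^{-1}$ or, by Proposition~\ref{prop:cov}, $\Sigma^{-1}(I-A^2)$. Both have the required signs.
\end{proof}

\section{Greedy Algorithm and Examples}

The greedy algorithm starts from the empty set and, $s$ times, adds a new node of largest marginal gain. By \cite{NWF}, for any nondecreasing submodular function that vanishes at $\emptyset$, its output attains at least $1-1/e$ times the maximum over sets of size $s$. Theorem~\ref{th:main} supplies these hypotheses, so we recover the guarantee stated in \cite{RCF}.

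\begin{corollary}
For $F$ as in Theorem~\ref{th:main} and $1\le s\le n$, the greedy output $\mc K_s$ satisfies
\[
F(\mc K_s)\ge(1-1/e)\max_{|\mc K|=s}F(\mc K)\,.
\]
Under the hypothesis of Corollary~\ref{cor:stat}, the same holds for the algorithm run on $E(\emptyset)-E$.
\end{corollary}

The next two examples show that the distinctions in Remark~\ref{rem:scope} are necessary. Both use the complete graph on four nodes with unit weights, $\mc S=\{4\}$, and Gaussian noise with variances $(40,10,1)$. Thus $A=(J-I)/3$, where $J=\one\one'$ is $3\times3$.

\begin{example}[The actual error need not be supermodular]\label{ex:true}
Here $\Gamma=\frac{9}{440}M$, with
\[
M=\begin{bmatrix}2157&107&152\\107&807&302\\152&302&402\end{bmatrix}.
\]
Indeed, $M$ has row sums $m=(2416,1216,856)$, with total $4488$, and
\[
(\Gamma-A\Gamma A')_{ij}=\frac{8M_{ij}+m_i+m_j-4488}{440}=\Sigma_{ij}\,.
\]
Given $X_3$, the pair $(X_1,X_2)$ has covariance entries $\Gamma_{ij}-\Gamma_{i3}\Gamma_{j3}/\Gamma_{33}$, which form the matrix
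\[
\begin{bmatrix}p&-r\\-r&q\end{bmatrix}
=\frac{9}{44\cdot402}\begin{bmatrix}84401&-289\\-289&23321\end{bmatrix}.
\]
So $E(\{3\})=p+q-2r$, $E(\{1,3\})=q-r^2/p$, $E(\{2,3\})=p-r^2/q$, and $E(\mc R)=0$. The gains from adding node $1$ are
\begin{align*}
E(\{3\})-E(\{1,3\})&=p-2r+r^2/p\,,\\
E(\{2,3\})-E(\mc R)&=p-r^2/q\,.
\end{align*}
Since $0<r<\min\{p,q\}$, the second is strictly larger. Hence the minimal mean squared error is not supermodular.
\end{example}

\begin{example}[The transpose matters]\label{ex:transpose}
Here $(I-A^2)^{-1}=\frac9{40}(5I+J)$. For $C=\Sigma(I-A^2)^{-1}$ we get $(C\one)_i=\frac95\sigma_i^2$ and $(C_{\mc K\mc K})^{-1}(C\one)_{\mc K}=\frac{8}{5+|\mc K|}\one$, so that
\[
(C\one)_{\mc K}'(C_{\mc K\mc K})^{-1}(C\one)_{\mc K}
=\frac{72}{5}\cdot\frac{\sum_{i\in\mc K}\sigma_i^2}{5+|\mc K|}\,.
\]
Adding node $3$ changes the last fraction by $-17/21$ at $\mc K=\{1\}$, and by the larger amount $-43/56$ at $\mc K=\{1,2\}$. Without the transpose, the expression in Proposition~\ref{prop:forms}(i) is therefore neither submodular nor nondecreasing.
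\end{example}

\section{Conclusions}

The closed-form error of \cite{RCF} is the sum of the entries of the solution of \eqref{eq:system}. One minimum principle shows in turn that this solution is nonnegative, nonincreasing in the observed set, and supermodular. The result transfers to the actual error of affine estimation when the equilibrium precision matrix has nonpositive off-diagonal entries, and it can fail otherwise. We have not determined what guarantee the greedy algorithm retains for the actual error outside this class.

\appendix

\subsection{Proof of Proposition \ref{prop:cov}}

By \eqref{eq:stable}, the powers of $A$ decay geometrically. Iterating the dynamics shows that $X$ has the law of $(I-A)^{-1}Bu+\sum_{t\ge0}A^tV(t+1)$, where the series converges in mean square. Thus
\[
\Gamma=\sum_{t\ge0}A^t\Sigma(A')^t\,.
\]
This matrix is positive definite and solves the stated equation. The difference $\Delta$ of two solutions satisfies $\Delta=A^t\Delta(A')^t\to0$, which proves uniqueness.

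If $w_i\sigma_i^2=c$ on $\mc R$, then $(A\Sigma)_{ij}=cW_{ij}/(w_iw_j)$ is symmetric. Hence $\Sigma A'=A\Sigma$, and the series sums to $(I-A^2)^{-1}\Sigma$.

If the noise is Gaussian, the representation above shows that $X$ is Gaussian. The optimal estimator $\Ex[Y\mid X_{\mc K}]$ is then affine.\qed

\subsection{Proof of Proposition \ref{prop:forms}}

Let $x$ solve \eqref{eq:system} and put $\alpha=\one-Hx$. Then $\alpha$ vanishes outside $\mc K$, and $C\alpha=C\one-x$.

(i) Restricting this identity to $\mc K$, and summing all its entries, give respectively
\[
C_{\mc K\mc K}\alpha_{\mc K}=(C\one)_{\mc K}\,,\qquad
(C'\one)_{\mc K}'\alpha_{\mc K}=F(\mc K)\,.
\]
It remains to see that $C_{\mc K\mc K}$ is invertible. Suppose that $v$ vanishes outside $\mc K$ and $z=Cv$ vanishes on $\mc K$. Then $H_{-\mc K-\mc K}z_{-\mc K}=v_{-\mc K}=0$, so $z=0$ and $v=0$.

(ii) We may center $X$. The residual $Z=nY-\alpha'X=(Hx)'X$ satisfies $\Ex[XZ]=\Gamma Hx=x$, which vanishes on $\mc K$. So $Z$ is orthogonal to every affine function of $X_{\mc K}$, and $\alpha'X$ is the best affine estimator of $nY$. Its error is $\Ex[Z^2]=(Hx)'x=\one'x=G(\mc K)$.\qed

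\end{document}
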